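# The Exact Radius and Round Complexity of Finite Feasibility in Sequential Convex Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kheirandishfard et al. showed that a penalized convex relaxation of a difference of convex program returns a feasible point when the constraint Jacobian has full row rank and the initial guess is near the feasible set. We determine the regularity condition, the distance and the number of rounds that such a guarantee requires. One round is exact near a feasible point if and only if a linear error bound holds there. If this bound has modulus $\sigma$ and the concave parts have curvature $L$, the suitably weighted algorithm becomes feasible in finitely many rounds from distance $\theta\cdot 2\sigma/L$, for every $\theta<1$. An extrapolated variant needs $\log_4\frac1{1-\theta}+O(1)$ rounds. In high dimension this count is optimal up to the additive constant among randomized sequential convex methods. For every $\theta>1$, such methods need exponentially many rounds in the worst case, and no polynomial-time algorithm of any kind exists unless NP = RP.**

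## I. Introduction

We study difference of convex (DC) programs

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=u_0(x)-v_0(x)\tag{1a}$$

$$\text{subject to}\quad f_k(x)=u_k(x)-v_k(x)\le0,\qquad k=1,\dots,m,\tag{1b}$$

where all $u_k,v_k:\mathbb R^n\to\mathbb R$ are convex and the feasible set $\mathcal F$ is nonempty. The question is how many convex programs must be solved to turn an infeasible guess into an exactly feasible point.

Infeasible starts are usually handled by penalizing the constraints or their linearizations [2], [3], [4]. Dolgopolik [5] gives conditions of Slater type under which a penalized linearized subproblem is exact. The recent method of Li and Milz [6] reaches constraint violation $\epsilon$ in $O(\epsilon^{-2})$ iterations. Our starting point is the theorem of Kheirandishfard, Zohrizadeh, Alimo, Kamangar and Madani [1, Theorem 2]. It gives exact feasibility after one penalized relaxation, provided that the guess is close to $\mathcal F$ and the gradients of all constraints are linearly independent. Its counterparts for quadratic programs [7], [8] also assume linear independence conditions.

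The other closely related work concerns sharp minima. Ferris [9] proved finite termination of the proximal point method for sharp convex functions. Yu, Zeng and Pong [10] prove a nonconvex analogue on manifolds for sequences whose limit is a weak sharp minimum. Davis, Drusvyatskiy, MacPhee and Paquette [11] observed that a $\sigma$-sharp, $L$-weakly convex function has no extraneous stationary point at distance less than $2\sigma/L$ from its minimizers. They proved linear convergence of subgradient methods from distance less than $\sigma/L$.

Thus the number $2\sigma/L$ and the link between sharpness and termination are known. We add the following results, which to our knowledge are new.

- The rank condition of [1] is replaced by a necessary and sufficient condition (Theorem 1).
- Exact feasibility is reached from the whole neighborhood of radius $2\sigma/L$, in an explicit number of rounds (Theorems 2 and 3).
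- Both the radius and the number of rounds are optimal among sequential convex methods (Theorem 4). Exceeding the radius by any constant factor is NP-hard under randomized reductions (Theorem 5).

### A. Notations

The norm $\|\cdot\|$ is Euclidean, $[t]_+=\max\{t,0\}$, and $d(x)$ is the distance from $x$ to $\mathcal F$. The symbols $\partial$ and $\operatorname{epi}$ denote the convex subdifferential and the epigraph. A *round* is the exact solution of one convex program.

## II. Problem Formulation and Theoretical Results

Fix positive weights $\mu_0,\dots,\mu_m$ and a parameter $\eta>1/\mu_0$. The penalized relaxation of [1] at a guess $\check x$ is

$$\begin{aligned}\underset{x,\,a}{\text{minimize}}\quad&u_0(x)-a_0+\eta\|x-\check x\|^2+\eta\sum_{k=0}^m\mu_k\big[a_k-v_k(\check x)-\nabla v_k(\check x)^\top(x-\check x)\big]\\ \text{subject to}\quad&a_k\ge u_k(x)\ \ (1\le k\le m),\qquad a_k\ge v_k(x)\ \ (0\le k\le m).\end{aligned}\tag{2}$$

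It has a unique solution (Lemma 1), whose $x$-part we denote by $T(\check x)$. Put

$$w=\sum_{k=0}^m\mu_kv_k,\qquad h=\|\cdot\|^2+w,\qquad P=\sum_{k=1}^m\mu_k[f_k]_+,$$

and let $D(x,y)=h(x)-h(y)-\nabla h(y)^\top(x-y)$. Two assumptions are in force throughout.

**Assumption 1.** *The objective $f$ is $\beta$-Lipschitz.*

**Assumption 2.** *The functions $v_k$ are differentiable, and $\nabla w$ is $L$-Lipschitz with $L>0$.*

The functions $u_k$ may be nonsmooth. We write $M=L+2$ and $\kappa=\beta/\eta$.

**Definition 1.** *Let $g^{\min}_{\check x}=\min_{y\in\mathcal F}\sqrt{D(y,\check x)}$, as in [1], and let*

$$\Omega(\check x)=\{x: P(x)+\|x-\check x\|^2\le (g^{\min}_{\check x})^2+\kappa^2/4\}.$$

*For $\sigma>0$, the point $\check x$ is $\sigma$-regular if the error bound*

$$P(x)\ge\sigma\,d(x)\tag{3}$$

*holds for all $x\in\Omega(\check x)$. We set $\sigma_\eta=\sigma-(1+\sqrt{M/2})\,\kappa$.*

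If (3) holds globally, every point is $\sigma$-regular. The first theorem characterizes exactness in one round. All proofs are given in Section IV.

**Theorem 1.** *(a) If $\check x$ is $\sigma$-regular, $\sigma_\eta>0$ and $d(\check x)\le\sigma_\eta/M$, then $T(\check x)\in\mathcal F$.*

*(b) For $\bar x\in\mathcal F$, the following are equivalent.*

- *(i) The bound (3) holds near $\bar x$ for some $\sigma>0$.*
- *(ii) There is a neighborhood $U$ of $\bar x$ such that $T(U)\subseteq\mathcal F$ for all sufficiently large $\eta$.*

Part (a) contains the feasibility theorems of [1], including their constants, because of the next statement.

**Proposition 1.** *Let the Jacobian $J$ of $(f_1,\dots,f_m)$ be $\delta$-Lipschitz, and let $J(\check x)$ have full row rank with smallest singular value $s$. If*

$$\mu_{\min}s>(M+\delta\mu_{\min})(g^{\min}_{\check x}+\kappa),\tag{4}$$

*then the hypotheses of Theorem 1(a) hold for some $\sigma$.*

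Indeed, inequality (7a) of [1], applied along a finely divided segment, gives Assumption 1. Its inequality (8b) gives Assumption 2 with $L=\varepsilon\|\mu\|+1$. With this $L$, its conditions (11) and (13) each imply (4). Here the denominator in (13) is read as positive, as the proof in [1] requires.

Our main upper bound concerns the unchanged algorithm of [1].

> **Algorithm 1** Sequential penalized relaxation [1]
>
> **Input:** $x^0,\mu,\eta$. For $j=0,1,\dots$, set $x^{j+1}\leftarrow T(x^j)$.

**Theorem 2.** *Suppose that $\sigma_\eta>0$ and that every $x$ with $d(x)\le d(x^0)$ is $\sigma$-regular. Let*

$$R=\frac{2\sigma_\eta}{L},\qquad q=\frac{2L+4}{L+4},\qquad\theta=\frac{d(x^0)}R<1.$$

*Then, for every $j\ge\lceil\log_q\frac1{1-\theta}\rceil$, the iterate $x^j$ is feasible and*

$$f(x^{j+1})+2\eta\|x^{j+1}-x^j\|^2\le f(x^j).\tag{5}$$

*Every cluster point of the sequence is a Karush–Kuhn–Tucker (KKT) point of (1).*

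Suppose that (3) holds globally. Multiplying $\mu$ by $t$ multiplies both $\sigma$ and $L$ by $t$. As $t\to\infty$ with $\eta$ fixed, $R\to2\sigma/L$ and $q\to2$. Hence every guess at distance less than $2\sigma/L$ is covered.

Unlike [1, Theorem 3], we do not assert local optimality of the limit. For example, $0$ is a fixed point of $T$ when $\cos x$ is minimized subject to $x\le1$.

If $\sigma$ is known, feasibility can be reached faster by dropping the objective and following each round with a damped step of Polyak type [12].

> **Algorithm 2** Extrapolated feasibility phase (with $u_0=v_0=0$ and $\beta=0$)
>
> **Input:** $x^0,\mu,\sigma$. For $j=0,1,\dots$:
> 1. Set $x^+\leftarrow T(x^j)$. If $P(x^+)=0$, **output** $x^+$.
> 2. Set $\xi\leftarrow\nabla h(x^j)-\nabla h(x^+)$ and $p\leftarrow MP(x^+)/(2\sigma^2)$.
> 3. Set $x^{j+1}\leftarrow x^+-(1-p)P(x^+)\,\xi/\|\xi\|^2$.

**Theorem 3.** *Suppose that every $x$ with $d(x)\le d(x^0)$ is $\sigma$-regular and that $\theta=Md(x^0)/(2\sigma)<1$. Then Algorithm 2 is well defined and outputs a feasible point within $\lceil\log_4\frac1{1-\theta}\rceil+4$ rounds.*

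The matching lower bounds already hold for a single constraint.

**Definition 2.** *The class $\mathcal C_n(\theta)$ consists of the problems of finding $x\in\mathbb R^n$ with $u(x)\le\frac12\|x\|^2$, where $u$ is finite and convex,*

$$[u(x)-\tfrac12\|x\|^2]_+\ge d(x)\ \text{ for all }x,\qquad\text{and}\qquad d(0)\le2\theta.$$

In this class $\sigma=L=\mu_1$, so the guess $0$ lies within $\theta\cdot2\sigma/L$ of $\mathcal F$.

**Definition 3.** *In each round, a sequential convex method chooses a closed proper convex function $\Phi$ on $\mathbb R^{n+1}$ with bounded sublevel sets. The choice may be adaptive and random. The method submits the program*

$$\text{minimize}\quad\Phi(x,a)\qquad\text{subject to}\quad a\ge u(x).\tag{6}$$

*A valid reply consists of the optimal value $\omega\le+\infty$, a minimizer if $\omega$ is finite, and a dual certificate. A certificate is an affine function $\ell\le u$ such that $a\le\ell(x)$ whenever $\Phi(x,a)<\omega$. The method has no other access to $u$, and it finally outputs a point.*

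Certificates exist by separation, because $u$ is finite. The model includes Algorithms 1 and 2. After adding large bounds on the variables, it also includes the convex–concave procedure with or without slacks, trust regions, and evaluation of $u$ together with a subgradient.

**Theorem 4.** *Consider a sequential convex method with $N\ge1$ rounds. There are an instance in $\mathcal C_n(\theta)$ and a choice of valid replies for which the output is feasible with probability at most*

- *(a) $C_\theta/n$, if $\theta<1$ and $N\le\log_4\frac1{1-\theta}-1$, where $C_\theta$ depends only on $\theta$;*
- *(b) $N\theta^{-(n-1)/5}$, if $\theta>1$ and $n\ge2$.*

For $\theta<1$, take $\mu_1=4/(1-\theta)$. Then $Md(0)/(2\sigma)\le(1+\theta)/2$, so Algorithm 2 solves every instance of $\mathcal C_n(\theta)$ within $\log_4\frac1{1-\theta}+6$ rounds. The optimal dimension-free number of rounds is therefore

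$$\log_4\frac1{1-\theta}+O(1).$$

The barrier at $\theta=1$ persists outside the model of Definition 3.

**Theorem 5.** *Fix $\theta>1$. Let instances of $\mathcal C_n(\theta)$ be given by programs of length polynomial in $n$ that evaluate $u$ at rational points to accuracy $2^{-j}$, in time polynomial in $j$ and the input length. Unless NP = RP, no randomized polynomial-time algorithm finds, on every such instance and with probability at least $1/2$, a point $x$ with $d(x)\le2$.*

## III. Applications

The rank condition of [1] fails in each example below. For simplicity the objective is zero, and all constraint weights equal $t$.

### A. Binary and Orthogonality Constraints

Write each equation $x_i^2=1$ as two inequalities. Then $P(x)=t\sum_i|x_i^2-1|\ge t\,d(x)$ and $L=2t$. Theorem 2 applies whenever $d(x^0)<1$, in any dimension. This radius is exact, since $(0,1,\dots,1)$ is a fixed point of $T$ at distance $1$.

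For $X^\top X=I$, use the single constraint with $v_1=\|X\|_F^2$ and $u_1=\|X^\top X-I\|_F+v_1$. The function $u_1$ is convex, being the maximum of $\langle I+Z,X^\top X\rangle-\operatorname{tr}Z$ over symmetric $Z$ with $\|Z\|_F\le1$. Each singular value $s$ of $X$ satisfies $|s^2-1|\ge|s-1|$. Hence again $\sigma=t$, $L=2t$ and $R=1$.

### B. Comparison with Penalized Linearization

Write the scalar equation $x^2+x=x^2$ as two DC inequalities. Here $\sigma=t$ and $L=4t$, so Algorithm 1 reaches the solution $0$ in finitely many rounds whenever $|x^0|<1/2$.

The penalty convex–concave procedure [3] instead minimizes a positive multiple of

$$[x+(x-\check x)^2]_++[-x+(x-\check x)^2]_+ .$$

For $\check x\ne0$, this function has derivative $-4\check x\neq0$ at $x=0$. That procedure therefore never becomes feasible from an infeasible start.

## IV. Proofs

### A. Upper Bounds

Since $h$ is $2$-strongly convex with $M$-Lipschitz gradient, we have [13, Section 2.1]

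$$\max\Big\{\|x-y\|^2,\ \frac{\|\nabla h(x)-\nabla h(y)\|^2}{2M}\Big\}\le D(x,y)\le\frac M2\|x-y\|^2.\tag{7}$$

In particular $d(\check x)\le g^{\min}_{\check x}\le\sqrt{M/2}\,d(\check x)$.

Let $Q=f/\eta+P$. The first lemma identifies (2) as a Bregman proximal step on this penalty function. Inequality (8b) is a form of the usual three-point inequality [14].

**Lemma 1.** *Problem (2) has a unique solution, and $x^+=T(\check x)$ is the minimizer of $Q+D(\cdot,\check x)$. With $\xi=\nabla h(\check x)-\nabla h(x^+)$, every $y$ satisfies*

$$Q(y)\ge Q(x^+)+\xi^\top(y-x^+)-\tfrac L2\|y-x^+\|^2,\tag{8a}$$

$$Q(y)+D(y,\check x)\ge Q(x^+)+D(x^+,\check x)+\|y-x^+\|^2.\tag{8b}$$

*Moreover $x^+\in\Omega(\check x)$.*

*Proof.* Every $a_k$ has a positive coefficient in (2). For fixed $x$, the optimal choice is therefore $a_0=v_0(x)$ and $a_k=v_k(x)+[f_k(x)]_+$ for $k\ge1$. The objective becomes $\eta(Q+D(\cdot,\check x))$. The function

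$$Q+w=u_0/\eta+(\mu_0-1/\eta)v_0+\sum_{k\ge1}\mu_k\max\{u_k,v_k\}\tag{9}$$

is convex. Thus $Q+D(\cdot,\check x)$ is $2$-strongly convex, which gives existence, uniqueness and (8b). The optimality condition is

$$\xi+\nabla w(x^+)\in\partial(Q+w)(x^+),\tag{10}$$

and together with Assumption 2 it gives (8a).

Finally, apply (8b) to a point $y$ attaining $g^{\min}_{\check x}$, and put $t=\|y-x^+\|$. This yields

$$P(x^+)+\|x^+-\check x\|^2\le(g^{\min}_{\check x})^2+\kappa t-t^2\le(g^{\min}_{\check x})^2+\kappa^2/4.\qquad\square$$

The next lemma shows that an unsuccessful round multiplies the gap $R-d$ by at least $q$.

**Lemma 2.** *Let $\check x$ be $\sigma$-regular with $d(\check x)<R=2\sigma_\eta/L$. If $x^+=T(\check x)$ is infeasible, then*

$$(L/2+2)\,d(x^+)\le M\,d(\check x)-\sigma_\eta.\tag{11}$$

*Equivalently, $R-d(x^+)\ge q\,(R-d(\check x))$.*

*Proof.* Write $r=d(\check x)$, $r_+=d(x^+)>0$ and $\bar\sigma=\sigma-\kappa>0$. By Lemma 1, $P(x^+)\ge\sigma r_+$. Inequality (8a), at a feasible point nearest to $x^+$, gives $\bar\sigma r_+\le\|\xi\|r_++Lr_+^2/2$. Hence

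$$\|\xi\|\ge[\bar\sigma-Lr_+/2]_+.$$

Next apply (8b) at a feasible point $y$ nearest to $\check x$, and put $t=\|y-x^+\|\ge r_+$. By (7),

$$\sigma r_++t^2-\kappa t+\frac{\|\xi\|^2}{2M}\le\frac M2r^2.$$

Since $t^2\ge r_+^2+(t-r_+)^2$, we have $t^2-\kappa t\ge r_+^2-\kappa r_+-\kappa^2/4$. Combining these estimates,

$$2M(\bar\sigma r_++r_+^2)+[\bar\sigma-Lr_+/2]_+^2\le\big(Mr+\kappa\sqrt{M/2}\big)^2.\tag{12}$$

Let $\bar R=2\bar\sigma/L$. Because $r<R$ and $M(\bar R-R)\ge\kappa\sqrt{M/2}$, the right side of (12) is less than $M^2\bar R^2$. If $r_+\ge\bar R$, the left side would be at least $M^2\bar R^2$. So $r_+<\bar R$, and the left side equals $(\bar\sigma+(L/2+2)r_+)^2$. Taking square roots gives (11). □

*Proof of Theorem 1.* Under the hypotheses of (a), we have $d(\check x)<R$ and the right side of (11) is nonpositive. So $x^+$ cannot be infeasible.

Assume (i). The set $\Omega(\check x)$ lies within distance $\sqrt{M/2}\,d(\check x)+\kappa/2$ of $\check x$. Hence, for all large $\eta$ and all $\check x$ in a fixed small neighborhood of $\bar x$, the point $\check x$ is $\sigma$-regular and $Md(\check x)\le\sigma/2\le\sigma_\eta$. Part (a) gives (ii).

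Assume (ii). Choose $\rho>0$ such that $U$ contains the closed ball of radius $2\rho$ about $\bar x$. Take $\eta$ large enough that $T(U)\subseteq\mathcal F$ and $\kappa\le\rho$. Given $z$ with $\|z-\bar x\|\le\rho$, let $y$ minimize the strongly convex function

$$Q+D(\cdot,z)+2\rho\|\cdot-z\|.$$

Then $\nabla h(z)+e\in\partial(Q+h)(y)$ for some $e$ with $\|e\|\le2\rho$. The map $\nabla h$ is a bijection with $\frac12$-Lipschitz inverse. Thus $\nabla h(z)+e=\nabla h(\check x)$ for some $\check x$ with $\|\check x-z\|\le\rho$, and so $y=T(\check x)\in\mathcal F$. Comparing the values at $y$ and $z$ gives

$$P(z)\ge(2\rho-\kappa)\|y-z\|\ge\rho\,d(z).\qquad\square$$

*Proof of Proposition 1.* Choose $\rho>g^{\min}_{\check x}+\kappa$ with $\mu_{\min}(s-\delta\rho)>M\rho$, and set $\sigma=M\rho$. Since $1+\sqrt{M/2}\le M$, we get $\sigma_\eta>Mg^{\min}_{\check x}\ge Md(\check x)$. It remains to prove regularity.

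Let $x\in\Omega(\check x)$ and $t=\|x-\check x\|$, so that $P(x)\le\rho^2-t^2$. Let $z$ minimize $P+\sigma\|\cdot-x\|$. Then $\sigma\|z-x\|\le P(x)$. As $\sigma\ge2\rho$,

$$\|z-\check x\|\le t+\frac{\rho^2-t^2}{2\rho}\le\rho.$$

Hence $J(z)$ has full row rank, and its smallest singular value exceeds $\sigma/\mu_{\min}$.

Suppose that $f_k(z)>0$. Let $e$ be the vector of least norm for which $-J(z)e$ is the $k$th unit vector. Then $\sigma\|e\|<\mu_{\min}$, while the derivative of $P$ at $z$ along $e$ is $-\mu_k$. This contradicts the choice of $z$. Thus $z\in\mathcal F$ and $P(x)\ge\sigma d(x)$. □

*Proof of Theorem 2.* Let $N=\lceil\log_q\frac1{1-\theta}\rceil$, and suppose that $x^0,\dots,x^N$ are all infeasible. By Lemma 2 and induction, $d(x^j)\le d(x^0)$ and $R-d(x^j)\ge q^j(1-\theta)R$ for $j\le N$. This forces $d(x^N)\le0$, a contradiction.

Once an iterate is feasible, Theorem 1(a) keeps all later iterates feasible. Inequality (8b) with $y=\check x$ then gives (5).

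If $\bar x$ is a cluster point, the eventually monotone sequence $f(x^j)$ converges, so $x^{j+1}-x^j\to0$ by (5). Passing to the limit in (10) gives $\nabla w(\bar x)\in\partial(Q+w)(\bar x)$. The sum and maximum rules, applied to (9), yield

$$0\in\partial u_0(\bar x)-\nabla v_0(\bar x)+\sum_{k\ge1}\lambda_k\big(\partial u_k(\bar x)-\nabla v_k(\bar x)\big),$$

with $0\le\lambda_k\le\eta\mu_k$ and $\lambda_kf_k(\bar x)=0$. These are the KKT conditions. □

*Proof of Theorem 3.* Put $\theta_j=Md(x^j)/(2\sigma)$. Suppose that $\theta_j\le\theta$ and that $x^+=T(x^j)$ is infeasible. Let $y$ be a feasible point nearest to $x^+$, and define

$$\zeta=\xi/\sigma,\qquad\Delta=M(x^+-y)/(2\sigma).$$

We use three facts: regularity, (8b) at a feasible point nearest to $x^j$ together with (7), and (8a) at $y$ with $L\le M$. They give, respectively,

$$\|\Delta\|\le p,\qquad p+\tfrac14\|\zeta\|^2\le\theta_j^2,\qquad\zeta^\top\Delta\ge p-\|\Delta\|^2\ge p(1-p).\tag{13}$$

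Hence $0<p<1$ and $\|\zeta\|\ge1-p$, so the update is well defined. The middle inequality now gives $(1+p)/2\le\theta_j$.

The update replaces $\Delta$ by $\Delta-p(1-p)\zeta/\|\zeta\|^2$. Therefore

$$\theta_{j+1}^2\le p^2-\frac{p^2(1-p)^2}{\|\zeta\|^2}.\tag{14}$$

In particular $\theta_{j+1}\le p$, and so

$$1-\theta_{j+1}\ge2(1-\theta_j).\tag{15}$$

This also maintains the hypothesis $\theta_j\le\theta$.

For a sharper estimate, apply $A^2/B\ge2A-B$ in (14) and use (13):

$$\theta_{j+1}^2\le p^2-2p(1-p)+4(\theta_j^2-p)=4\theta_j^2-3+3(1-p)^2.$$

Let $\epsilon_j=1-\theta_j^2$. Since $1-p\le\epsilon_{j+1}$, we obtain $4\epsilon_j\le\epsilon_{j+1}(1+3\epsilon_{j+1})$. It follows that

$$\frac1{\epsilon_{j+1}}\le\frac1{4\epsilon_j}+3.$$

After $K=\lceil\log_4\frac1{1-\theta}\rceil$ unsuccessful rounds, $1/\epsilon_K\le4+4^{-K}/\epsilon_0\le5$. Thus $1-\theta_K\ge1/10$. By (15), four further unsuccessful rounds are impossible. □

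### B. Lower Bounds

The hard instances hide a single feasible point $z$. Hiding random directions, and revealing them one at a time, are standard devices [15], [16]. Because (6) is a global query, we implement them with convex hulls.

Let $\psi_z(x)=\|x-z\|+\frac12\|x\|^2$. A finite convex function $u$ defines an instance of $\mathcal C_n(\theta)$ with $\mathcal F=\{z\}$ whenever

$$u\ge\psi_z,\qquad u(z)=\tfrac12\|z\|^2,\qquad\|z\|=2\theta.\tag{16}$$

Let $G$ be a strongly convex quadratic and let $S\subset\mathbb R^n\times\mathbb R$ be finite. Consider the convex hull of $\operatorname{epi}G$ and the rays $\{(y,a):a\ge c\}$ for $(y,c)\in S$. These sets have the same recession cone, so the hull is closed [17, Corollary 9.8.1]. It is the epigraph of a finite convex function $G_S\le G$.

**Lemma 3.** *Let $\ell\le G_S$ be affine, and suppose that $\ell(y)<c$ for all $(y,c)$ in a finite set $S'$. Then $\ell\le G_{S\cup S'}$, and every $(x,a)\in\operatorname{epi}G_{S\cup S'}$ with $a\le\ell(x)$ belongs to $\operatorname{epi}G_S$. Consequently, a valid reply for $G_S$ with certificate $\ell$ is valid for $G_{S\cup S'}$.*

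*Proof.* The affine function $a-\ell(x)$ is nonnegative on $\operatorname{epi}G_S$ and positive on the new rays. It is therefore nonnegative on the hull, and a convex combination at which it vanishes gives the new rays zero weight.

For the last claim, a point of the larger epigraph with $\Phi<\omega$ would satisfy $a\le\ell(x)$. It would then lie in $\operatorname{epi}G_S$, contradicting the definition of $\omega$. □

In both parts of Theorem 4 we draw the instance at random and run the method on simulated replies. The actual solver returns the simulated reply when it is valid, and any valid reply otherwise. By averaging, it suffices to fix the random seed of the method and bound the probability that some simulated reply is invalid or the simulated output equals $z$.

*Proof of Theorem 4(a).*

*Step 1: the instance.* We may assume $n\ge N+1$. Take $N+1$ disjoint blocks of $B=\lfloor n/(N+1)\rfloor$ coordinates. Let $e_1,\dots,e_{N+1}$ be independent, with $e_j$ a uniformly random coordinate vector from block $j$. Define

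$$\delta_0=4(1-\theta^2),\qquad\delta_j=4\delta_{j-1}+\frac{N+1-j}N\,\delta_0\quad(1\le j\le N),\qquad\delta_{N+1}=4.$$

The bound on $N$ gives $\delta_N\le\frac43\,4^N\delta_0\le\frac83$. So $\alpha_j=\sqrt{\delta_j-\delta_{j-1}}$ lies in $(0,2]$ for $1\le j\le N+1$.

Put $z_j=\sum_{i\le j}\alpha_ie_i$ and $z=z_{N+1}$. Then $\|z-z_j\|^2=4-\delta_j$ and $\|z\|=2\theta$. For $1\le j\le N$, let

$$y_j=z_{j-1}+\tfrac13\alpha_je_j,\qquad c_j=1+\tfrac14\|y_j-z\|^2+\tfrac12\|y_j\|^2,$$

and let $(y_{N+1},c_{N+1})=(z,\frac12\|z\|^2)$. For $j\le N$, orthogonality gives

$$c_j-\tfrac12\|z\|^2=\tfrac14\delta_j-\tfrac13\alpha_j^2=-(N+1-j)\gamma,\qquad\gamma=\frac{\delta_0}{12N}.$$

Thus the $c_j$ are nonnegative, nonrandom, and increase in steps of $\gamma$.

Take $G=3+\|\cdot\|^2$, $S_j=\{(y_i,c_i):1\le i\le j\}$ and $u=G_{S_{N+1}}$. The convex function $\psi_z$ lies below $G$. It also satisfies $\psi_z(y_j)\le c_j$, because $t\le1+t^2/4$. Hence (16) holds.

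*Step 2: the simulation.* Call an affine function $\ell\le G$ *steep* if $\|\nabla\ell\|\ge10$. Comparing $\ell$ with $G$ at the point $\nabla\ell/2$ gives

$$\ell(y)\le3-\tfrac14\|\nabla\ell\|^2+2\|\nabla\ell\|\qquad\text{for }\|y\|\le2.$$

So a steep $\ell$ satisfies $\ell(y_i)<0\le c_i$ for every $i$.

Let $\tau=\gamma/(2N+3)$. Say that $\ell$ *misses* $e_i$ if it is steep or $\nabla\ell^\top e_i\le\tau$. If $\ell$ is independent of $e_i$, it fails to miss $e_i$ with probability at most $100/(\tau^2B)$.

In round $j$, answer the query $\Phi_j$ with a valid reply for $G_{S_j}$. Choose its certificate $\ell_j$ to miss $e_j$ if possible. All selections follow fixed rules, so $\Phi_j$ depends only on $e_1,\dots,e_{j-1}$, and the reply depends only on $e_1,\dots,e_j$.

For the analysis, also fix a certificate $\bar\ell_j$ for the query $\Phi_j$ and the function $G_{\bar S_j}$, where

$$\bar S_j=S_{j-1}\cup\{(z_{j-1},\,c_j-\alpha_j\tau/3)\}.$$

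It depends only on $e_1,\dots,e_{j-1}$.

*Step 3: if $\bar\ell_j$ misses $e_j$, then so does $\ell_j$.* The hypothesis gives $\bar\ell_j(y_j)\le c_j$, so $\bar\ell_j\le G_{S_j}$. Let $\omega$ and $\bar\omega$ be the optimal values of the query for $G_{S_j}$ and $G_{\bar S_j}$. If $\omega\le\bar\omega$, then $\bar\ell_j$ is itself a certificate for $G_{S_j}$, and the claim follows.

Suppose that $\bar\omega<\omega$ and that $\ell_j$ does not miss $e_j$. Then

$$\ell_j(z_{j-1})<\ell_j(y_j)-\alpha_j\tau/3\le c_j-\alpha_j\tau/3.$$

A minimizer $(x,a)$ for $G_{\bar S_j}$ has $\Phi_j(x,a)<\omega$, and hence $a\le\ell_j(x)$. By Lemma 3 it lies in $\operatorname{epi}G_{S_{j-1}}\subseteq\operatorname{epi}G_{S_j}$. This gives $\omega\le\bar\omega$, a contradiction.

*Step 4: if $\ell_j$ misses $e_j,\dots,e_{N+1}$, the $j$th reply is valid for $u$.* By Lemma 3, it suffices to show that $\ell_j(y_i)<c_i$ for $i>j$. This holds when $\ell_j$ is steep. Otherwise, note that $y_i-y_j$ is a nonnegative combination of $e_j,\dots,e_i$ whose coefficients sum to at most $2(N+1)$. Therefore

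$$\ell_j(y_i)\le c_j+2(N+1)\tau<c_j+\gamma\le c_i.$$

*Step 5: the probability.* By Steps 3 and 4, all replies are valid if each $\bar\ell_j$ misses $e_j$ and each $\ell_j$ misses every $e_i$ with $i>j$. In each of these events the affine function is independent of the vector. The simulated output is independent of $e_{N+1}$, so it equals $z$ with probability at most $1/B$. A union bound gives success probability at most

$$\frac{100(N+1)^2}{\tau^2B}\le\frac{C_\theta}n.\qquad\square$$

For $\theta>1$, one added ray suffices. Put

$$r=2\theta,\qquad\chi=\theta^{-2/5},\qquad b=r\sqrt{1-\chi},\qquad t=\sqrt{r^2+3b^2},$$

and, for $\|z\|=r$, define

$$G(x)=t+\frac{\|x\|^2-b^2}t+\frac12\|x\|^2,\qquad u^z=\max\{G_{\{(z,\,r^2/2)\}},\ \psi_z\}.$$

The function $u^z$ satisfies (16).

**Lemma 4.** *(a) If $\ell\le G$ is affine and $\nabla\ell^\top z\le b\|\nabla\ell\|$, then $\ell(z)<r^2/2$.*

*(b) If $x^\top z\ge-b\|x\|$, then $\psi_z(x)\le G(x)$.*

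*(c) If $|x^\top z|\le b\|x\|$, then $u^z(x)=G(x)$.*

*Proof.* (a) Strict convexity of $\chi\mapsto\chi^{-3}$ gives $4-3\chi<\chi^{-3}=\theta^2\chi^2$. Hence

$$t=r\sqrt{4-3\chi}<r\theta\chi=(r^2-b^2)/2.$$

So $G=t+b^2/2<r^2/2$ on the sphere of radius $b$. By hypothesis, $\ell(z)$ is at most the maximum of $\ell$ on that sphere.

(b) We have $\|x-z\|^2\le\|x\|^2+2b\|x\|+r^2\le t^2+2(\|x\|^2-b^2)$. Now use $\|x-z\|\le(t^2+\|x-z\|^2)/(2t)$.

(c) The gradient of $G$ at $x$ is a positive multiple of $x$. By (a) and Lemma 3, the tangent plane at $x$ remains below the hull, so the hull equals $G$ at $x$. Part (b) completes the proof. □

*Proof of Theorem 4(b).* Draw $z$ uniformly from the sphere of radius $r$, and simulate with valid replies for $G$. The simulated run is independent of $z$, so its output equals $z$ with probability zero.

Consider a reply with certificate $\ell$ and, if present, minimizer $(x,a)$. If $\nabla\ell^\top z\le b\|\nabla\ell\|$, Lemmas 3 and 4(a) show that it is valid for the hull. If also $x^\top z\ge-b\|x\|$, Lemma 4(b) places the minimizer in the smaller set $\operatorname{epi}u^z$. The reply is then valid for $u^z$.

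Each round thus excludes at most two spherical caps of angular radius $\phi<\pi/2$, where $\sin^2\phi=\chi$. The substitution $\sin\varphi=\sin\phi\,\sin\varphi'$ gives

$$\int_0^\phi\sin^{n-2}\varphi\,d\varphi\le\sin^{n-1}\phi\int_0^{\pi/2}\sin^{n-2}\varphi'\,d\varphi'.$$

Each cap therefore has probability at most $\frac12\chi^{(n-1)/2}=\frac12\theta^{-(n-1)/5}$. Summing over the $N$ rounds proves the claim. □

The last proof follows an idea of Dobzinski and Vondrák [18], who used list decoding to turn query lower bounds for submodular maximization into computational hardness. It relies on two published results.

- Given $A\subseteq\mathbb F_p^2$, all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{k|A|}$ points of $A$ can be listed in time polynomial in $p$ and $k$ [19].
- If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean formula with probability at least $1/2$, then NP = RP [20].

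*Proof of Theorem 5.* The classes $\mathcal C_n(\theta)$ grow with $\theta$, so we may take $\theta$ rational. Fix a rational $\tau\in(0,b/r)$. Given a uniquely satisfiable formula in $k$ variables, choose a prime $p>64k/\tau^6$ with $p=O(k)$. Index $n=p^2$ coordinates by $\mathbb F_p^2$.

Regard an assignment as the coefficient list of a polynomial $\pi$ of degree less than $k$. Let $z_\pi$ have entries $r/\sqrt p$ on the graph of $\pi$ and zeros elsewhere, so that $\|z_\pi\|=r$.

*Decoding.* Given a rational $x\ne0$, we can list in polynomial time a set of assignments containing every $\pi$ with $|x^\top z_\pi|>b\|x\|$. To do so, let

$$A=\{i\in\mathbb F_p^2:\ x_i^2\ge\tau^2\|x\|^2/(4p)\},\qquad\text{so that}\qquad|A|\le4p/\tau^2.$$

Suppose that the graph of such a $\pi$ meets $A$ in $\nu$ points. Splitting the inner product and applying Cauchy–Schwarz gives $\tau<\tau/2+\sqrt{\nu/p}$. Hence $\nu^2>\tau^4p^2/16>k|A|$, and the algorithm of [19] finds $\pi$.

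*Evaluation.* Let $z$ encode the satisfying assignment. The following program evaluates $u^z$ and can be written down from the formula alone. On input $x$, it decodes $x$ and tests the listed assignments. If $x=0$ or none satisfies the formula, then $|x^\top z|\le b\|x\|$. The program returns $G(x)$, which is correct by Lemma 4(c).

Otherwise the program knows $z$. The value of the hull at $x$ is

$$\inf_{0<\lambda\le1}\Big\{\lambda G\Big(z+\frac{x-z}\lambda\Big)+(1-\lambda)\frac{r^2}2\Big\}=\frac{r^2}2+\nabla G(z)^\top(x-z)+2\sqrt{A_1A_2}+\big[\sqrt{A_2}-\sqrt{A_1}\big]_+^2,$$

where $A_1=G(z)-r^2/2>0$ and $A_2=(\frac1t+\frac12)\|x-z\|^2$. In either case $u^z(x)$ is computable to accuracy $2^{-j}$ in polynomial time.

*Recovery.* Suppose that an algorithm, given this program, returns $x$ with $\|x-z\|\le2$. Then $x\ne0$ and

$$2x^\top z\ge\|x\|^2+r^2-4\ge2\|x\|\sqrt{r^2-4}>2b\|x\|,$$

because $r^2-b^2=4\theta^{8/5}>4$. Decoding $x$ reveals the satisfying assignment, and [20] gives NP = RP. □

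## V. Conclusion

A linear error bound is necessary and sufficient for local exactness of the penalized relaxation. Under a global bound, the worst-case threshold for reaching feasibility is $2\sigma/L$. From a fraction $\theta<1$ of this distance, the optimal dimension-free number of rounds is $\log_4\frac1{1-\theta}+O(1)$. From any fixed larger multiple of it, exponentially many rounds are necessary and the task is NP-hard under randomized reductions. The upper bounds assume smooth concave parts and exact subproblem solutions. The hardness result concerns functions given by programs, and we do not know whether the same threshold holds for explicit quadratic constraints.
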